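\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Detect}{\textup{\texttt{Detect}}}
\newcommand{\Erase}{\textup{\texttt{Erase}}}
\newcommand{\True}{\textup{\texttt{True}}}
\newcommand{\Surv}{\mathrm{Surv}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\aSurv}{\overline{\mathrm{Surv}}}
\newcommand{\aExc}{\overline{\mathrm{Exc}}}
\newcommand{\Soft}{\textup{\textsc{Softerase}}}
\newcommand{\Step}{\textup{\textsc{Steperase}}}

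\title{Optimal Universal Erasers for Text Watermarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose two randomized erasers, \Soft{} and \Step{}, that remove a text watermark without any information about it. The impossibility theorem of Sato et al.\ gives such a universal eraser when the detector has no false positives: if the watermark raises the loss by $\varepsilon$ and moves the text by $\varepsilon'$, the erased text has excess loss at most $\varepsilon+\varepsilon'$. For a false positive rate $\delta>0$, their eraser needs the distribution of the watermarked text. We remove this requirement in every metric space of texts and determine the price. For a language model of entropy $H$, lowering the detection probability to a constant $\beta\le 1/2$ costs $\varepsilon+(1+o(1))\,\varepsilon' H/(2\beta\log(1/\delta))$ in the worst case, as $\delta\to0$ and $H/\log(1/\delta)\to\infty$. The leading constant is optimal. For a model with $n$ outputs, a watermark that never moves the text by more than $\varepsilon'$, and $\delta=n^{-\alpha}$ with $1/\alpha$ not an integer, the optimal cost of making the detection probability vanish as $n\to\infty$ is exactly $\varepsilon+(2\lfloor1/\alpha\rfloor+1)\varepsilon'$. Both lower bounds come from watermarks that insert one secret word.
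\end{abstract}

\section{Introduction}

Watermarks let a provider recognize the output of its large language model (LLM)~\citep{kirchenbauer2023}. A user who wants to hide the origin of a text will try to erase the watermark, usually without knowing the key or even the scheme. It is therefore important to know how much quality such a user has to give up.

\citet[Theorem 3.4]{sato2023} answered this question for detectors that never flag unwatermarked text. Suppose that a watermark moves the text by $\varepsilon'$ on average and raises a $1$-Lipschitz loss by $\varepsilon$. Replacing the text with the nearest possible output of the unwatermarked model erases the watermark, and the excess loss is at most $\varepsilon+\varepsilon'$. This eraser is \emph{universal}: the same map works for all schemes, keys and detectors.

However, statistical detectors have a positive false positive rate $\delta$, and then the nearest output may itself be flagged. For this case, \citet[Appendix B]{sato2023} gave an eraser that depends on the distribution $q$ of the watermarked text under the secret key. They also gave a counterexample in which every deterministic universal eraser fails with probability one, and they suggested that giving up some detection accuracy could make a watermark hard to erase. Other impossibility results assume Euclidean geometry~\citep{zhao2024,saberi2024}, or oracles that generate a mixing random walk~\citep{zhang2024}, or that the attacker may corrupt a large fraction of the symbols~\citep{francati2025}. They do not say what a universal eraser can achieve in a general metric space when $\delta>0$.

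We answer this question. Randomization overcomes the counterexample, and the price is governed by the ratio of the entropy of the model to $\log(1/\delta)$. Table~\ref{tab:main} compares the guarantees. We make three contributions.

\begin{itemize}
\item We prove an impossibility theorem with a universal eraser for positive false positive rates (Theorem~\ref{thm:main}). It is non-asymptotic, and it needs only the entropy of the meaning of the text, which can be far smaller than the entropy of its wording.
\item Under the average distance assumption of \citet{sato2023}, we find the optimal trade-off between excess loss and detection probability, including its leading constant (Theorem~\ref{thm:mean}).
\item For watermarks of bounded distance, we show that the optimal excess loss is a staircase with steps $\varepsilon+\varepsilon'$, $\varepsilon+3\varepsilon'$, $\varepsilon+5\varepsilon',\dots$ (Corollary~\ref{cor:stair}). The earlier bound is its first step.
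\end{itemize}

\begin{table}[t]
\centering
\small
\caption{Erasers for general metric spaces. Here $p$ and $q$ are the laws of the unwatermarked and the watermarked text, and $H$ and $n$ bound the entropy and the support size of $p$. The third row is for fixed $\beta\le1/2$ and $\delta\to0$. In the last row, $m\ge0$ is any integer.}
\label{tab:main}
\medskip
\begin{tabular}{lccccc}
\toprule
 & Knows & Distance $\le\varepsilon'$ & False pos. & Detected after & Excess loss\\
\midrule
Sato et al., Thm.~3.4 & $p$ & on average & $0$ & $0$ & $\varepsilon+\varepsilon'$\\
Sato et al., Thm.~B.1 & $p,q$ & on average & $\delta$ & $\delta$ & $\varepsilon+\varepsilon'$\\
\Soft{} (ours) & $p$ & on average & $\delta$ & $\beta$ & $\varepsilon+\varepsilon'+\frac{(1+o(1))H\varepsilon'}{2\beta\log(1/\delta)}$\\[2pt]
\Step{} (ours) & $p$ & always & $\delta$ & $8n^{1/(m+1)}\delta$ & $\varepsilon+(2m+1)\varepsilon'$\\
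\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}

We work in the setting of \citet{sato2023}. A \emph{model} consists of a countable metric space $(\cX,d)$ of texts, a random prompt $C$, and an output $X=f(C)\in\cX$. Any sampling randomness is included in $C$. We write $p$ for the law of $X$ and $\cS$ for its support. Logarithms are natural unless a base is shown.

A \emph{watermark} consists of a key $k$, a watermarked text $X_k=g(C,k)$, and a Boolean function $\Detect(\cdot,k)$ on $\cX$. It comes with a loss $\cL(x,c)$ that is $1$-Lipschitz in $x$. We call it \emph{$(\varepsilon,\varepsilon',\delta)$-admissible} if
\begin{align}
\E[\cL(X_k,C)-\cL(X,C)]&\le\varepsilon, \label{eq:loss}\\
\E[d(X,X_k)]&\le\varepsilon', \label{eq:dist}\\
\Pr[\Detect(X,k)=\True]&\le\delta. \label{eq:fpr}
\end{align}
We call it \emph{bounded} if moreover $d(X,X_k)\le\varepsilon'$ almost surely. Our upper bounds need no assumption on false negatives, and the watermarks in our lower bounds have none.

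The goal is to design a randomized map $\Erase\colon\cX\to\cX$, whose randomness is independent of the prompt and the key. It is \emph{universal} if it depends only on $(\cX,d)$, on $p$, and on numerical parameters. In particular, it does not depend on $g$, $k$, $\Detect$, $\cL$, or the law of $X_k$. With $\hat X=\Erase(X_k)$, we measure it by the \emph{survival probability} and the \emph{excess loss},
\begin{align}
\Surv=\Pr[\Detect(\hat X,k)=\True],\qquad \Exc=\E[\cL(\hat X,C)-\cL(X,C)].
\end{align}
The Lipschitz condition and Eq.~\ref{eq:loss} give
\begin{align}
\Exc\le\varepsilon+\E[d(X_k,\hat X)]. \label{eq:basic}
\end{align}

\section{Proposed Method}

Both erasers draw a random element of $\cS$ near the input. Adding noise is not enough by itself, because Eq.~\ref{eq:fpr} constrains the detector only under $p$. The noise must also be balanced so that the outputs do not pile up on a set of small $p$-probability. \Soft{} is designed for watermarks that are small on average, and \Step{} for bounded ones.

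\subsection{Eraser for Watermarks That Are Small on Average (Softerase)}

Fix a partition $\cA$ of $\cS$ into classes of diameter at most $\rho$. Write $[x]$ for the class of $x$, and assume that the entropy of $[X]$ is at most $H\in(0,\infty)$. The basic case is the partition into singletons, where $\rho=0$. For a semantic metric, a class may consist of paraphrases. Let $d(y,A)=\inf_{z\in A}d(y,z)$. For a positive probability vector $\mu$ on $\cA$ and a temperature $T>0$, define
\begin{align}
\cZ_T(y)=\sum_{A\in\cA}\mu(A)e^{-d(y,A)/T},\qquad K_T(y,A)=\frac{\mu(A)e^{-d(y,A)/T}}{\cZ_T(y)}.
\end{align}
This is the exponential mechanism of \citet{mcsherry2007}. \Soft{} has parameters $\tau>0$ and $\eta\in(0,1)$. On input $y$, it does the following.
\begin{enumerate}
\item Draw $T$ uniformly from $(0,\tau)$.
\item Draw a class $A$ from $K_T(y,\cdot)$.
\item Output a sample of $p(\cdot\mid A)$.
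\end{enumerate}
The vector $\mu$ is chosen once, as in the next proposition.

\begin{proposition}\label{prop:balance}
There is a positive probability vector $\mu$ on $\cA$ such that, for $T$ uniform on $(0,\tau)$ and independent of $X$,
\begin{align}
\E\Big[\log\frac1{\mu([X])}\Big]\le\frac{H}{1-\eta},\qquad\text{and}\qquad \E[K_T(X,A)]\le\frac{p(A)}{\eta}\quad\text{for all }A\in\cA.
\end{align}
\end{proposition}

\begin{proof}
For a positive vector $\mu$ of total mass at most one, let
\begin{align}
\Psi(\mu)=(1-\eta)\,\E\Big[\log\frac1{\mu([X])}\Big]+\eta\,\E\Big[\log\frac{\cZ_T(X)}{\mu([X])}\Big].
\end{align}
Since $\mu([X])\le\cZ_T(X)\le1$, both integrands are nonnegative, and the vector $(p(A))_{A\in\cA}$ has $\Psi\le H$.

Take a minimizing sequence of positive probability vectors with $\Psi\le H$, and pass to a subsequence that converges coordinatewise. Along the sequence, $p(A)\log(1/\mu(A))\le H/(1-\eta)$ for each $A$, so the limit $\mu$ is positive. Fatou's lemma, applied to the sum defining $\cZ_T$ and then to the expectations, shows that $\Psi(\mu)$ is at most the infimum. If $\mu$ had mass less than one, normalizing it would strictly lower the first term and preserve the second, which is impossible. Thus $\mu$ is a minimizer, and $\Psi(\mu)\le H$ gives the first claim.

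Fix $A$. Multiply $\mu(A)$ by $e^t$ and normalize to obtain $\mu_t$. Then
\begin{align}
\Psi(\mu_t)-\Psi(\mu)=-t\,p(A)+(1-\eta)\log\big(1+(e^t-1)\mu(A)\big)+\eta\,\E\log\big(1+(e^t-1)K_T(X,A)\big).
\end{align}
The $t$-derivative of the last integrand lies in $[0,1]$, so we may differentiate under the expectation. The derivative vanishes at $t=0$, that is,
\begin{align}
p(A)=(1-\eta)\mu(A)+\eta\,\E[K_T(X,A)].
\end{align}
This gives the second claim.
\end{proof}

At a fixed temperature $T$, the usual bound on the expected distance to the chosen class is $d(x,y)+T\log(1/\mu([x]))$. Averaging it over $T$ gives the coefficient $\tau/2$. The optimal constant requires $\tau/4$.

\begin{proposition}\label{prop:move}
For all $y\in\cX$ and $x\in\cS$, \Soft{} satisfies
\begin{align}
\E[d(y,\Erase(y))]\le d(x,y)+\rho+\frac\tau4\log\frac1{\mu([x])}.
\end{align}
\end{proposition}

\begin{proof}
Put $h=\log(1/\mu([x]))$, $U(T)=\sum_A K_T(y,A)\,d(y,A)$, and $F(T)=-T\log\cZ_T(y)$. Keeping only the term $A=[x]$ of $\cZ_T(y)\le1$ shows that $0\le F(T)\le d(x,y)+Th$. We may differentiate $\cZ_T(y)$ term by term, because $se^{-s/T}\le T$ for $s\ge0$. This yields
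\begin{align}
F'(T)=\frac{F(T)-U(T)}{T}=\sum_AK_T(y,A)\log\frac{K_T(y,A)}{\mu(A)}\ge0.
\end{align}
Hence $F$ is nondecreasing and $U=2F-(TF)'$. As $TF(T)\to0$ for $T\to0$,
\begin{align}
\int_0^\tau U(T)\,dT=2\int_0^\tau F(T)\,dT-\tau F(\tau)\le2\int_0^{\tau/2}F(T)\,dT\le\tau\,d(x,y)+\frac{\tau^2h}{4}.
\end{align}
Divide by $\tau$, and note that $d(y,z)\le d(y,A)+\rho$ for all $z\in A$.
\end{proof}

\subsection{Eraser for Bounded Watermarks (Steperase)}

Assume that $|\cS|\le n$. \Step{} has a radius $r>0$ and an integer $m\ge0$ as parameters. Put
\begin{align}
\lambda=n^{1/(m+1)},\qquad \cS_y=\{x\in\cS: d(x,y)\le r\},\qquad j(y,z)=\Big\lceil\frac{d(y,z)-r}{2r}\Big\rceil\in\{0,1,2,\dots\}.
\end{align}
For a set $R\subset\cS$ that meets $\cS_y$, let $P_R(y,\cdot)$ be the distribution on $R$ with
\begin{align}
P_R(y,z)\propto\lambda^{-j(y,z)}\,\one[j(y,z)\le m].
\end{align}
A \emph{rule} $\pi$ assigns to each nonempty subset of $\cS$ a subset of $\cS$ that meets it. There are finitely many rules. On input $y$, \Step{} returns $y$ if $\cS_y$ is empty. Otherwise it draws a random rule $\pi$ and outputs a sample of $P_{\pi(\cS_y)}(y,\cdot)$. By construction,
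\begin{align}
d(y,\Erase(y))\le(2m+1)r \label{eq:step-move}
\end{align}
always holds. The distribution of the rule is chosen as in the next proposition.

\begin{proposition}\label{prop:load}
There is a distribution over rules such that, for every random text $Y$ jointly distributed with $X$ and every $z\in\cS$,
\begin{align}
\Pr[\Erase(Y)=z\text{ and }d(X,Y)\le r]\le8\lambda\,p(z).
\end{align}
\end{proposition}

\begin{proof}
We first bound $P_R(y,\cdot)$ by a quantity that depends only on the original text. For $x,z\in\cS$, let $i(x,z)=\lceil d(x,z)/(2r)\rceil$. For nonempty $R\subset\cS$, let $Q_R(x,\cdot)$ be the distribution on $R$ proportional to $\lambda^{-i(x,\cdot)}$.

Suppose that $d(x,y)\le r$ and that $R$ meets $\cS_y$. The triangle inequality gives $j(y,z)\le i(x,z)\le j(y,z)+1$. The normalizing constant of $P_R(y,\cdot)$ is at least $1$, since some $z\in R$ has $j(y,z)=0$. The omitted terms, those with $j(y,z)>m$, sum to at most $n\lambda^{-(m+1)}=1$. So the normalizing constant is at least
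\begin{align}
\frac12\sum_{z\in R}\lambda^{-j(y,z)}\ge\frac12\sum_{z\in R}\lambda^{-i(x,z)}.
\end{align}
Together with $\lambda^{-j(y,z)}\le\lambda\cdot\lambda^{-i(x,z)}$, this gives
\begin{align}
P_R(y,z)\le2\lambda\,Q_R(x,z). \label{eq:major}
\end{align}

Next, define the load of a rule $\pi$ at $z\in\cS$ by
\begin{align}
\mathrm{load}(\pi,z)=\frac1{p(z)}\sum_{x\in\cS}p(x)\sup_{y:\,d(x,y)\le r}P_{\pi(\cS_y)}(y,z).
\end{align}
Let $\sigma$ be a distribution with support $\cS$, and put $w=\sigma/p$ and $R_h=\{z\in\cS:w(z)\le2^h\}$ for $h\in\mathbb Z$. Let $\pi$ assign to each nonempty set the first $R_h$ that meets it. If $d(x,y)\le r$, then $x\in\cS_y$, so $\pi(\cS_y)=R_h$ for some $h\le h(x):=\lceil\log_2w(x)\rceil$. By Eq.~\ref{eq:major},
\begin{align}
\sum_zw(z)\sup_{y:\,d(x,y)\le r}P_{\pi(\cS_y)}(y,z)\le2\lambda\sum_{\substack{h\le h(x)\\R_h\ne\emptyset}}\sum_{z\in R_h}w(z)Q_{R_h}(x,z)\le2\lambda\sum_{h\le h(x)}2^h\le8\lambda\,w(x).
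\end{align}
Averaging over $x\sim p$ gives $\sum_z\sigma(z)\,\mathrm{load}(\pi,z)\le8\lambda$.

Thus $\min_\pi\sum_z\sigma(z)\,\mathrm{load}(\pi,z)\le8\lambda$ for every fully supported $\sigma$, and by continuity for every distribution $\sigma$ on $\cS$. Von Neumann's minimax theorem for finite matrix games gives a random rule with $\E_\pi[\mathrm{load}(\pi,z)]\le8\lambda$ for all $z$. The probability in the statement is at most $p(z)\,\E_\pi[\mathrm{load}(\pi,z)]$.
\end{proof}

\subsection{Limitation}

Our results are information-theoretic. Like the eraser of \citet{sato2023}, ours use $p$ and $d$, and we do not claim that they run efficiently. The detector sees the text and the key but not the prompt, and its false positive rate is measured under $p$ only. The lower bounds concern the worst model and an eraser that receives one watermarked text. A particular model may admit cheaper erasure.

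\subsection{Impossibility Theorem}

\begin{theorem}[Impossibility Theorem, Informal]
Tolerating false positives does not protect a watermark from universal erasure. It multiplies the cost of erasure by a factor of order at most $1+H/\log(1/\delta)$, and this factor cannot be improved.
\end{theorem}

We make the upper bound precise first and then turn to its optimality.

\begin{theorem}[Impossibility Theorem, Formal]\label{thm:main}
Fix a model.
\begin{enumerate}
\item[\textup{(i)}] Suppose that $\cS$ is partitioned into classes of diameter at most $\rho$, and that the class of $X$ has entropy at most $H\in(0,\infty)$. For all $B>0$ and $\eta\in(0,1)$, there is a universal eraser such that, for all $\varepsilon,\varepsilon',\delta$ and every $(\varepsilon,\varepsilon',\delta)$-admissible watermark,
\begin{align}
\Surv&\le\inf_{u>0}\Big\{\frac{H\varepsilon'}{2(1-\eta)Bu}+\frac{e^u\delta}{\eta}\Big\}, \label{eq:soft-surv}\\
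\Exc&\le\varepsilon+\varepsilon'+\rho+B. \label{eq:soft-exc}
\end{align}
\item[\textup{(ii)}] Suppose that $|\cS|\le n$. For all $r>0$ and integers $m\ge0$, there is a universal eraser such that, for all $\varepsilon,\varepsilon',\delta$ and every $(\varepsilon,\varepsilon',\delta)$-admissible watermark,
\begin{align}
\Surv&\le8n^{1/(m+1)}\delta+\Pr[d(X,X_k)>r], \label{eq:step-surv}\\
\Exc&\le\varepsilon+(2m+1)r. \label{eq:step-exc}
\end{align}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} derives this theorem from the propositions above.

Consider part (i) with $\rho=0$. If $\delta=0$, letting $u\to\infty$ gives $\Surv=0$ for every $B>0$. For models of finite entropy, this recovers the theorem of \citet{sato2023} up to an arbitrarily small $B$. If $\delta>0$, any target $\Surv\le\beta$ with $\beta>\delta$ is met by taking $\eta$ near one, $u$ near zero, and $B$ large. For fixed $u$, the bounds are affine in $(\varepsilon,\varepsilon',\delta)$. So if the key is random and independent of $C$, and Eqs.~\ref{eq:loss}--\ref{eq:fpr} hold only on average over it, the conclusions hold on average as well.

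To state the optimality of part (i), let $\Lambda(H,\delta,\beta)$ be the infimum of the numbers $\Lambda\ge0$ with the following property. For every model in which $X$ has entropy at most $H$, and all $\varepsilon\ge0$ and $\varepsilon'>0$, some universal eraser achieves $\Surv\le\beta$ and $\Exc\le\varepsilon+\Lambda\varepsilon'$ against all $(\varepsilon,\varepsilon',\delta)$-admissible watermarks.

\begin{theorem}[Optimal Trade-off]\label{thm:mean}
Fix $\beta\in(0,1)$. As $\delta\to0$ and $H/\log(1/\delta)\to\infty$,
\begin{align}
\Lambda(H,\delta,\beta)=(\kappa(\beta)+o(1))\,\frac{H}{\log(1/\delta)},\qquad
\kappa(\beta)=\begin{cases}1/(2\beta)&(\beta\le1/2),\\2(1-\beta)&(\beta\ge1/2).\end{cases}
\end{align}
\end{theorem}

Part (ii) is optimal at every step. We write $\aSurv$ and $\aExc$ for the averages of $\Surv$ and $\Exc$ over a uniformly random key.

\begin{theorem}[Optimality of Each Step]\label{thm:step}
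Fix an integer $m\ge0$ and reals $\alpha,\gamma,\varepsilon'>0$ and $\varepsilon\in[0,\varepsilon']$ with $m\alpha<1$. For all large $n$, there are a model with $|\cS|\le n$, a loss, and a watermarking scheme with finitely many keys such that the following holds. For each key, the watermark is bounded, $(\varepsilon,\varepsilon',n^{-\alpha})$-admissible, and detected with probability one. Every randomized eraser that does not depend on the key satisfies
\begin{align}
\aExc\ge\big(\varepsilon+(2m+1)\varepsilon'\big)\big(1-\gamma-(m+1)\,\aSurv\big).
\end{align}
\end{theorem}

Appendices~\ref{app:mean} and~\ref{app:step} prove these two theorems. The restriction $\varepsilon\le\varepsilon'$ loses nothing, since Eq.~\ref{eq:dist} implies Eq.~\ref{eq:loss} with $\varepsilon=\varepsilon'$.

\begin{corollary}[Staircase]\label{cor:stair}
Fix $\varepsilon'>0$, $\varepsilon\in[0,\varepsilon']$, and $\alpha>0$ such that $1/\alpha$ is not an integer. Consider models with at most $n$ outputs and bounded $(\varepsilon,\varepsilon',n^{-\alpha})$-admissible watermarks. Among universal erasers whose worst-case survival probability tends to zero as $n\to\infty$, the least limiting worst-case excess loss is
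\begin{align}
\varepsilon+\big(2\lfloor1/\alpha\rfloor+1\big)\varepsilon'.
\end{align}
\end{corollary}

\begin{proof}
Let $m=\lfloor1/\alpha\rfloor$, so that $m\alpha<1<(m+1)\alpha$. Theorem~\ref{thm:main}(ii) with $r=\varepsilon'$ achieves the stated loss with $\Surv\le8n^{1/(m+1)-\alpha}\to0$. Theorem~\ref{thm:step}, with $\gamma$ arbitrarily small, gives the converse.
\end{proof}

\noindent\textbf{Counterexample.} The following example is the idea behind both lower bounds. A text is a set of words from a vocabulary of size $N$, and the distance is the size of the symmetric difference. The model outputs a uniformly random set of $m\ge1$ words. The key is a word, and the watermark inserts it. The detector flags all sets that contain the key or have size other than $m$. Thus $\delta=m/N$, which has order $n^{-1/m}$. Given a watermarked set of $m+1$ words, each word is equally likely to be the key. To be safe, the eraser must delete all of them and insert $m$ others. One edit by the watermark therefore forces $2m+1$ edits by the eraser. Appendix~\ref{app:mean} modifies this example to hide whether a word was inserted. Appendix~\ref{app:step} modifies it so that every edit of the eraser increases the loss.

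\medskip
\noindent\textbf{Remark (Implications).} The counterexample of \citet[Appendix B]{sato2023} has $\delta=1/n$ and defeats every deterministic universal eraser. At the same false positive rate, \Step{} with $m=1$ leaves any bounded watermark a survival probability of at most $8/\sqrt n$, with excess loss at most $\varepsilon+3\varepsilon'$. So the obstacle in that example is determinism. On the other hand, Theorem~\ref{thm:step} shows that knowing $q$ has real value for randomized erasers too: without it, the bound $\varepsilon+\varepsilon'$ fails for $\delta=n^{-\alpha}$ whenever $\alpha<1$. For a designer, the trade-off between accuracy and robustness is real but logarithmic. In the regime of Theorem~\ref{thm:mean}, doubling the largest possible cost of erasure requires raising the false positive rate from $\delta$ to about $\sqrt\delta$.

\section{Related Work}

The closest work is \citet{sato2023}. We take from it the setting, the notion of a universal eraser, and Eq.~\ref{eq:basic}. To our knowledge, no earlier result gives a universal eraser for $\delta>0$ in general metric spaces together with a matching lower bound.

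Several works analyze erasure by adding noise and regenerating. \citet{zhao2024} use Gaussian differential privacy to show that, for image watermarks of small $\ell_2$ norm, the attacked watermarked image is hard to distinguish from the attacked original. Their quality guarantee assumes a good denoiser. \citet{saberi2024} prove a related bound for diffusion purification. The use of a privacy-type stability inequality to erase watermarks is due to \citet{zhao2024}. Our guarantees need neither Euclidean structure nor an assumption on a denoiser, and they are stated in terms of the false positive rate on untouched text. \citet{goonatilake2026} stress that the output of an eraser should resemble clean content. In an idealized model, they achieve this by keeping the content and resampling the detail, which is also what the last step of \Soft{} does.

Other impossibility results use different threat models. \citet{zhang2024} give an efficient random-walk attack from a quality oracle and a mixing perturbation oracle. It does not need $p$, so their theorem and ours do not imply each other. \citet{christ2024} remove undetectable watermarks by querying the model with chosen prefixes. \citet{francati2025} find the exact rate of independent symbol corruption that a sound watermark can withstand. \citet{sadasivan2023} bound the performance of any detector in terms of total variation distance.

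Finally, our tools have classical antecedents. Stability with respect to a metric is the privacy notion of \citet{chatzikokolakis2013}. Proposition~\ref{prop:balance} is a regularized form of matrix scaling~\citep{sinkhorn1964}. Uniform randomization against an opponent with a mean constraint appears in \citet{bell1980}. The pairing of the factor $2m+1$ with $n^{1/(m+1)}$ is familiar from spanners and distance oracles~\citep{althofer1993,thorup2005}. The standard matching lower bounds there rest on the girth conjecture of Erd\H{o}s. Ours is unconditional, and it uses a variant of random graph lifts~\citep{amit2002}.

\section{Conclusion}

We extended the impossibility theorem for text watermarks to detectors with false positives while keeping the eraser universal. \Soft{} attains the optimal leading constant for watermarks that are small on average, and \Step{} attains the exact staircase for bounded watermarks. Two questions remain open: the behavior at the jumps of the staircase, where $1/\alpha$ is an integer, and the exact trade-off under the average distance assumption when $H/\log(1/\delta)$ stays bounded.

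\begin{thebibliography}{99}

\bibitem[Alth\"ofer et al.(1993)]{althofer1993}
I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares. On sparse spanners of weighted graphs. \emph{Discrete \& Computational Geometry}, 9, 1993.

\bibitem[Amit and Linial(2002)]{amit2002}
A.~Amit and N.~Linial. Random graph coverings I: General theory and graph connectivity. \emph{Combinatorica}, 22, 2002.

\bibitem[Bell and Cover(1980)]{bell1980}
R.~M. Bell and T.~M. Cover. Competitive optimality of logarithmic investment. \emph{Mathematics of Operations Research}, 5, 1980.

\bibitem[Chatzikokolakis et al.(2013)]{chatzikokolakis2013}
K.~Chatzikokolakis, M.~E. Andr\'es, N.~E. Bordenabe, and C.~Palamidessi. Broadening the scope of differential privacy using metrics. In \emph{PETS}, 2013.

\bibitem[Christ et al.(2024)]{christ2024}
M.~Christ, S.~Gunn, and O.~Zamir. Undetectable watermarks for language models. In \emph{COLT}, 2024.

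\bibitem[Francati et al.(2025)]{francati2025}
D.~Francati, Y.~N. Goonatilake, S.~V. Pawar, D.~Venturi, and G.~Ateniese. The coding limits of robust watermarking for generative models. arXiv:2509.10577, 2025.

\bibitem[Goonatilake and Ateniese(2026)]{goonatilake2026}
Y.~N. Goonatilake and G.~Ateniese. Removing the watermark is not enough: Forensic stealth in generative-AI watermark removal. arXiv:2605.09203, 2026.

\bibitem[Kirchenbauer et al.(2023)]{kirchenbauer2023}
J.~Kirchenbauer, J.~Geiping, Y.~Wen, J.~Katz, I.~Miers, and T.~Goldstein. A watermark for large language models. In \emph{ICML}, 2023.

\bibitem[McSherry and Talwar(2007)]{mcsherry2007}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Saberi et al.(2024)]{saberi2024}
M.~Saberi, V.~S. Sadasivan, K.~Rezaei, A.~Kumar, A.~Chegini, W.~Wang, and S.~Feizi. Robustness of AI-image detectors: Fundamental limits and practical attacks. In \emph{ICLR}, 2024.

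\bibitem[Sadasivan et al.(2023)]{sadasivan2023}
V.~S. Sadasivan, A.~Kumar, S.~Balasubramanian, W.~Wang, and S.~Feizi. Can AI-generated text be reliably detected? arXiv:2303.11156, 2023.

\bibitem[Sato et al.(2023)]{sato2023}
R.~Sato, Y.~Takezawa, H.~Bao, K.~Niwa, and M.~Yamada. Embarrassingly simple text watermarks. arXiv:2310.08920, 2023.

\bibitem[Sinkhorn(1964)]{sinkhorn1964}
R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Annals of Mathematical Statistics}, 35, 1964.

\bibitem[Thorup and Zwick(2005)]{thorup2005}
M.~Thorup and U.~Zwick. Approximate distance oracles. \emph{Journal of the ACM}, 52, 2005.

\bibitem[Zhang et al.(2024)]{zhang2024}
H.~Zhang, B.~L. Edelman, D.~Francati, D.~Venturi, G.~Ateniese, and B.~Barak. Watermarks in the sand: Impossibility of strong watermarking for generative models. In \emph{ICML}, 2024. arXiv:2311.04378.

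\bibitem[Zhao et al.(2024)]{zhao2024}
X.~Zhao, K.~Zhang, Z.~Su, S.~Vasan, I.~Grishchenko, C.~Kruegel, G.~Vigna, Y.-X. Wang, and L.~Li. Invisible image watermarks are provably removable using generative AI. In \emph{NeurIPS}, 2024. arXiv:2306.01953.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
(i) Use \Soft{} with $\tau=4(1-\eta)B/H$. Apply Proposition~\ref{prop:move} with $(x,y)=(X,X_k)$ and take expectations. By Eq.~\ref{eq:dist} and Proposition~\ref{prop:balance},
\begin{align}
\E[d(X_k,\hat X)]\le\varepsilon'+\rho+\frac{\tau H}{4(1-\eta)}=\varepsilon'+\rho+B.
\end{align}
Eq.~\ref{eq:soft-exc} now follows from Eq.~\ref{eq:basic}.

Let $D(A)=\Pr[\Detect(X,k)=\True\mid X\in A]$ and $\varphi_T(y)=\sum_AK_T(y,A)D(A)\in[0,1]$. Then $\Surv=\E[\varphi_T(X_k)]$. Since $d(\cdot,A)$ is $1$-Lipschitz, moving from $x$ to $y$ changes the numerator and the denominator of $K_T$ by a factor of at most $e^{d(x,y)/T}$ each. Hence $\varphi_T(y)\le e^{2d(x,y)/T}\varphi_T(x)$. For any $u>0$,
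\begin{align}
\Surv&\stackrel{(a)}{\le}\Pr\Big[T<\frac{2d(X,X_k)}{u}\Big]+e^u\,\E[\varphi_T(X)]\\
&\stackrel{(b)}{\le}\frac{2\varepsilon'}{\tau u}+\frac{e^u}{\eta}\sum_Ap(A)D(A)\\
&\stackrel{(c)}{\le}\frac{H\varepsilon'}{2(1-\eta)Bu}+\frac{e^u\delta}{\eta}.
\end{align}
Step (a) uses $\varphi_T\le1$ on the displayed event and the preceding inequality outside it. Step (b) uses that $T$ is uniform and independent of $(X,X_k)$, together with Eq.~\ref{eq:dist} and Proposition~\ref{prop:balance}. Step (c) uses the value of $\tau$ and Eq.~\ref{eq:fpr}. This proves Eq.~\ref{eq:soft-surv}.

(ii) Use \Step{}. Eq.~\ref{eq:step-exc} follows from Eqs.~\ref{eq:basic} and~\ref{eq:step-move}. If $d(X,X_k)\le r$, then $\hat X\in\cS$. Sum Proposition~\ref{prop:load} with $Y=X_k$ over the flagged elements of $\cS$. Their total $p$-probability is at most $\delta$, which gives Eq.~\ref{eq:step-surv}.
\end{proof}

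\section{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

\begin{proof}
Write $\Delta=\log(1/\delta)$.

\medskip\noindent\textbf{Upper bound.} Let $\beta\le1/2$. For small $\delta$, apply Theorem~\ref{thm:main}(i) with singleton classes and
\begin{align}
\eta=\frac1\Delta,\qquad u=\Delta-2\log\Delta,\qquad B=\frac{H\varepsilon'}{2(1-\eta)u(\beta-1/\Delta)}.
\end{align}
Then $e^u\delta/\eta=1/\Delta$, so $\Surv\le\beta$. Since $H/\Delta\to\infty$,
\begin{align}
\Lambda(H,\delta,\beta)\le1+\frac{B}{\varepsilon'}=(1+o(1))\frac{H}{2\beta\Delta}.
\end{align}
For $\beta>1/2$, run the eraser for the target $1/2$ with probability $2(1-\beta)$, and otherwise return the input. Then $\Surv\le(1-\beta)+(2\beta-1)=\beta$. Returning the input has excess loss at most $\varepsilon$, so $\Lambda(H,\delta,\beta)\le(2(1-\beta)+o(1))H/\Delta$.

\medskip\noindent\textbf{Construction for the lower bound.} Let $\delta\le1/2$, let $m\ge2$ be an integer, and put
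\begin{align}
\ell=\lceil\sqrt m\,\rceil,\qquad N=(m+\ell)\lceil1/\delta\rceil,\qquad \theta=\min\{1,2\beta\},\qquad w=\Big(1-\frac1m\Big)\frac{\varepsilon'}{\theta}.
\end{align}
A text is a pair $(S,b)$ with $S\subset[N]=\{1,\dots,N\}$ and $b\in\{0,1\}$. The metric is
\begin{align}
d\big((S,b),(S',b')\big)=w\,|S\triangle S'|+\frac{\varepsilon'}{m}|b-b'|.
\end{align}
The bit $b$ plays the role of the nearly invisible whitespace mark of \citet{sato2023}. It serves only to rule out false negatives.

The prompt is $C=(S,\xi)$. The size of $S$ is uniform on $\{m+1,\dots,m+\ell\}$, the set $S$ is uniform given its size, and $\xi$ is an independent Bernoulli variable with mean $\theta$. The output is $X=(S,0)$. For a key $k\in[N]$, let $X_k=(V,1)$, where $V=S\cup\{k\}$ if $\xi=1$ and $V=S$ otherwise. The detector flags $(S',b')$ if and only if $(S',b')\notin\cS$ or $k\in S'$. The loss is
\begin{align}
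\cL\big((S',b'),C\big)=w\max\{0,|S\triangle S'|-1\}.
\end{align}
It is $1$-Lipschitz and vanishes at $X$ and $X_k$. For each key, $\E[d(X,X_k)]\le\theta w+\varepsilon'/m=\varepsilon'$, and the false positive rate is $\E|S|/N\le\delta$. So each key gives a $(0,\varepsilon',\delta)$-admissible watermark that is always detected.

\medskip\noindent\textbf{The posterior of the key.} Let $k$ be uniform on $[N]$ and independent of $C$. We claim that
\begin{align}
\Pr[k=a\mid V]\ge\frac{\theta}{|V|}\qquad\text{whenever $|V|\ge m+2$ and $a\in V$.} \label{eq:post}
\end{align}
If $|V|=m+\ell+1$, the key lies in $V$, and it is uniform on $V$ by symmetry. Otherwise, fix a set $V_0$ of size $j\in[m+2,m+\ell]$ and put $p_0=\Pr[S=V_0]$. Each set of size $j-1$ has probability $p_0(N-j+1)/j$. Therefore
\begin{align}
\Pr[V=V_0\mid k=a]=\begin{cases}p_0+\theta p_0(N-j+1)/j&(a\in V_0),\\(1-\theta)p_0&(a\notin V_0).\end{cases}
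\end{align}
The first value is at least $\theta p_0(N+1)/j$. The sum over all $a\in[N]$ equals $p_0(N+\theta)\le p_0(N+1)$. Bayes' rule gives Eq.~\ref{eq:post}.

\medskip\noindent\textbf{The cost of erasure.} Take any eraser that does not depend on the key. Let $J=|V\setminus S'|$ if $\hat X=(S',0)\in\cS$, and let $J=0$ if $\hat X\notin\cS$. Given $V$, the output $\hat X$ is independent of $k$. Outputs outside $\cS$ are always flagged. So, on the event $|V|\ge m+2$, Eq.~\ref{eq:post} shows that the probability of detection given $(V,\hat X)$ is at least $\theta(1-J/|V|)\ge\theta(1-J/m)$. This event has probability at least $1-1/\ell$, and hence
\begin{align}
\aSurv\ge\theta\Big(1-\frac1\ell-\frac{\E[J]}{m}\Big).
\end{align}
If $\hat X\in\cS$, then $|V\triangle S'|=2J+|S'|-|V|\ge2J-\ell$. As $|S\triangle V|\le1$, we get $\cL(\hat X,C)\ge w(2J-\ell-2)$. This inequality is trivial if $\hat X\notin\cS$. Thus $\E[J]\le\aExc/(2w)+(\ell+2)/2$. Since $1/\ell+(\ell+2)/(2m)\le3/\sqrt m$,
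\begin{align}
\aSurv\ge\theta\Big(1-\frac3{\sqrt m}-\frac{\aExc}{2wm}\Big).
\end{align}
If the eraser achieves $\Surv\le\beta$ for every key, it follows that
\begin{align}
\aExc\ge\frac{2(m-1)\varepsilon'}{\theta}\Big(1-\frac\beta\theta-\frac3{\sqrt m}\Big)=(\kappa(\beta)-o(1))\,m\,\varepsilon'\qquad(m\to\infty),
\end{align}
and some key has at least this excess loss.

Finally, the entropy of $X$ is at most
\begin{align}
\log|\cS|\le\log\sum_{j\le m+\ell}\binom Nj\le(m+\ell)\log\big(e\lceil1/\delta\rceil\big).
\end{align}
Choose the largest $m$ for which the right side is at most $H$. In the limit considered, $m=(1+o(1))H/\Delta\to\infty$, which proves the lower bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:step}}\label{app:step}

In the one-word counterexample, the erased text is at distance $2m+1$ from the watermarked text but only $2m$ from the original. We attach tags to the texts to raise the second distance to $2m+2$. By scaling the metric and the loss, assume that $\varepsilon'=1$. Put
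\begin{align}
N=\lceil(m+1)n^\alpha\rceil,\qquad s=\lceil\log^2N\rceil,\qquad M=s^{2m+1}.
\end{align}
A \emph{clean} text is a pair $(S,t)$ with $S\subset[N]$, $|S|=m$, and $t\in\mathbb Z_M$. A \emph{marked} text is a pair $(V,v)$ with $V\subset[N]$, $|V|=m+1$, and $v\in\mathbb Z_M$. For each such $V$, each $a\in V$, and each $i\in[s]$, we choose an offset $\omega(V,a,i)\in\mathbb Z_M$. For all $v$, we join $(V,v)$ by an edge to the clean text
\begin{align}
x(V,v,a,i)=\big(V\setminus\{a\},\;v+\omega(V,a,i)\big).
\end{align}
Let $d$ be the minimum of $2m+2$ and the distance in this bipartite graph. This is a metric on the set $\cX$ of clean and marked texts. Call a text \emph{fresh for $V$} if it is a clean text $(S',t')$ with $S'\cap V=\emptyset$.

\begin{lemma}\label{lem:offset}
For large $N$, the offsets can be chosen so that, for every marked text $(V,v)$, every $a\in V$, and every $z$ that is fresh for $V$,
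\begin{align}
\big|\{i\in[s]:d(z,x(V,v,a,i))\le2m\}\big|\le\gamma s/2.
\end{align}
\end{lemma}

\begin{proof}
Choose the offsets independently and uniformly. Fix $V,v,a$ and $z=(S',t')$, and let $S=V\setminus\{a\}$. Let $W$ be the set of tags $t$ with $d(z,(S,t))\le2m$.

Each edge changes the word set by one element, and $|S\triangle S'|=2m$. So a path of length at most $2m$ from $z$ to $(S,t)$ has exactly $2m$ edges. It alternately adds an element of $S$ and deletes an element of $S'$, using each element once. None of its word sets contains $a$, so none equals $V$. There are $(m!)^2$ possible sequences of word sets and $s^{2m}$ choices of offset indices along each, and these choices determine $t$. Hence $|W|\le(m!)^2s^{2m}$, and $W$ depends only on the offsets $\omega(V',\cdot,\cdot)$ with $V'\ne V$.

Given those offsets, the $s$ events $v+\omega(V,a,i)\in W$ are independent, and each has probability at most $(m!)^2/s$. For large $N$, the probability that more than $\gamma s/2$ of them occur is at most
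\begin{align}
2^s\big((m!)^2/s\big)^{\gamma s/2}\le e^{-s}.
\end{align}
There are at most $(m+1)N^{2m+1}M^2=e^{O(\log N)}$ choices of $(V,v,a,z)$. Since $s\ge\log^2N$, a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Fix offsets as in Lemma~\ref{lem:offset}. The prompt $C=(S,t,i)$ consists of a uniformly random clean text and an independent uniform index $i\in[s]$. The output is $X=(S,t)$. Since $m\alpha<1$,
\begin{align}
|\cS|\le N^mM=O\big(n^{m\alpha}\log^{4m+2}n\big),
\end{align}
which is at most $n$ for large $n$. For a key $k\in[N]$, let
\begin{align}
X_k=\begin{cases}\big(S\cup\{k\},\;t-\omega(S\cup\{k\},k,i)\big)&(k\notin S),\\X&(k\in S).\end{cases}
\end{align}
The detector flags all marked texts and all clean texts whose word set contains $k$. The loss is
\begin{align}
\cL(z,C)=\max\{0,\;d(z,X)-1+\varepsilon\}.
\end{align}
It is $1$-Lipschitz. We have $d(X,X_k)\le1$, $\cL(X,C)=0$, and $\cL(X_k,C)\le\varepsilon$. The text $X_k$ is always flagged, and the false positive rate is $m/N\le n^{-\alpha}$. So each key gives a watermark of the required kind.

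Let $k$ be uniform on $[N]$ and independent of $C$, and take any eraser that does not depend on $k$. Let $G$ be the event that $X_k$ is marked. For large $n$, $\Pr[G]=1-m/N\ge1-\gamma/2$. On $G$, write $X_k=(V,v)$. The map $(S,t,i,k)\mapsto(V,v,k,i)$ is a bijection from the tuples with $k\notin S$ to the tuples with $k\in V$. Therefore, given $X_k=(V,v)$, the pair $(k,i)$ is uniform on $V\times[s]$ and independent of $\hat X$, and $X=x(V,v,k,i)$.

Let $F\subset G$ be the event that $\hat X$ is fresh for $V$. A text that is not fresh for $V$ is flagged under at least one of the $m+1$ keys in $V$. Hence $\aSurv\ge\Pr[G\setminus F]/(m+1)$, and so
\begin{align}
\Pr[F]\ge1-\gamma/2-(m+1)\,\aSurv.
\end{align}
By Lemma~\ref{lem:offset}, $\Pr[F\text{ and }d(\hat X,X)\le2m]\le\gamma/2$. On $F$, both $\hat X$ and $X$ are clean, so $d(\hat X,X)$ is even. It follows that
\begin{align}
\Pr[d(\hat X,X)=2m+2]\ge1-\gamma-(m+1)\,\aSurv.
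\end{align}
On this event the loss equals $\varepsilon+2m+1$, and it is nonnegative everywhere. Since $\cL(X,C)=0$, taking expectations proves the theorem.
\end{proof}

\end{document}
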